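\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algpseudocode,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\tQ}{\widetilde Q}
\newcommand{\new}{\mathrm{new}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cV}{\mathcal V}
\newcommand{\cG}{\mathcal G}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\eig}{eig}
\DeclareMathOperator{\KL}{KL}

\title{Below the Memory of Online Newton Step:\\ Polylogarithmic Regret via Hidden Random Probes}
\author{Claude}
\date{Autonomous unpublished manuscript}

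\begin{document}
\maketitle

\begin{abstract}
In online learning, exp-concavity lowers the static regret from $\sqrt T$ to $d\log T$ and yields fast rates for dynamic regret. The algorithms that achieve this in the worst case store a $d\times d$ matrix, which takes $\Theta(d^2\log T)$ bits. In this paper, we show that online least squares can do without most of this memory. For $2\le p\le\ln T$ and $d\gtrsim p^3\log T$, we give a randomized algorithm that uses $O(d^2\log T/p)$ bits and has expected regret $d(\log T)^{O(p)}$ on \emph{every} bounded data sequence. Hence any constant fraction of the usual memory suffices for polylogarithmic regret, and $\omega(\log\log T)$ bits per matrix entry suffice for regret $d\,T^{o(1)}$. The key idea is to store only the diagonal blocks of a triangular factorization, and to reach the rest through a few random probes whose estimates stay exactly unbiased. Two lower bounds mark the limits of this saving. First, a saving by a factor $p$ must increase the regret by a factor $e^{\Omega(\sqrt p)}$. Second, if the learner must commit to its decision before an adaptive adversary chooses the loss, then $M$ bits force regret of order $(dT)^{1/3}2^{-O(M/d^2)}$. In that protocol, the memory of Online Newton Step is optimal up to a constant factor.
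\end{abstract}

\section{Introduction}

Online Convex Optimization (OCO) models sequential prediction as a game of $T$ rounds. In round $t$ the learner selects $x_t\in\R^d$ and pays $f_t(x_t)$ for a convex loss $f_t$. It is compared with a sequence $u_1,\dots,u_T$ through the dynamic regret \citep{zinkevich}
\begin{equation}\label{eq:dreg}
\text{D-Reg}_T(u_{1:T})=\sum_{t=1}^T f_t(x_t)-\sum_{t=1}^T f_t(u_t),
\end{equation}
which is bounded in terms of the path length $P_T=\sum_t\norm{u_t-u_{t-1}}$. Static regret is the case $P_T=0$.

For convex losses the optimal rate is $\sqrt{T(1+P_T)}$, and gradient methods attain it with nearly linear memory \citep{ader}. Exp-concave losses, with least squares as the basic example, allow much smaller regret. Online Newton Step (ONS) has static regret $O(d\log T)$ \citep{hak}. \citet{wang} turn logarithmic switching regret into dynamic regret $\widetilde O(d+d^{2/3}T^{1/3}P_T^{2/3})$ by a black-box reduction, and \citet{li} obtain the optimal factor $d^{1/3}$. All of these fast methods keep $d\times d$ matrices, which is the main obstacle to using them in high dimension. Sketching reduces the memory \citep{luo}, but keeps the fast rate only on nearly low-rank data. Since the reduction of \citet{wang} inherits the cost of its base learner, the question that remains is how much memory a logarithmic regret bound really needs.

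In this paper, we show that the answer depends on the protocol. Our contributions are the following.

\begin{itemize}
\item For least squares on an arbitrary fixed data sequence, we give an algorithm with $O(d^2\log T/p)$ bits and expected regret $d(\log T)^{O(p)}$ (Theorem~\ref{thm:main}). We assume nothing about the spectrum of the features or the origin of the labels. The saving carries over to dynamic regret (Corollary~\ref{cor:dyn}).
\item In the same protocol, $d^2\ln T/p$ bits force regret $d\ln T\cdot e^{\Omega(\sqrt p)}$ (Theorem~\ref{thm:tree}). So the price of the saving must be exponential in a power of $p$.
\item In the OCO protocol with an adaptive adversary, no such saving is possible. For $T\ge d^3$, the memory needed for any regret between $O(d\log T)$ and $d\,T^{1/10}$ is $\Theta(d^2\log T)$ bits, even for randomized learners (Theorem~\ref{thm:oco}).
\end{itemize}

\section{Related Work}

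\begin{table}[t]
\centering
\caption{Memory and worst-case static regret for squared losses. The protocols are defined in Section~\ref{sec:prelim}, and the parameter ranges are given in the theorems.}
\label{tab}
\vspace{6pt}\small
\begin{tabular}{llll}
\toprule
Result & Protocol & Bits & Regret\\
\midrule
\citet{zinkevich} & both & $O(d\log T)$ & $O(\sqrt T)$\\
\citet{hak} & both & $O(d^2\log T)$ & $O(d\log T)$\\
\midrule
\textbf{Theorem~\ref{thm:main}} & regression & $O(d^2\log T/p)$ & at most $d(\log T)^{O(p)}$\\
\textbf{Theorem~\ref{thm:tree}} & regression & $d^2\ln T/p$ & at least $d\ln T\cdot e^{\Omega(\sqrt p)}$\\
\textbf{Theorem~\ref{thm:oco}} & OCO & $M$ & at least $c\,(dT)^{1/3}2^{-O(M/d^2)}-O(d)$\\
\bottomrule
\end{tabular}
\end{table}

We review fast rates and memory-constrained optimization. Table~\ref{tab} compares the guarantees.

\noindent\textbf{Fast rates.}
Logarithmic regret for least squares is attained by the forecaster of \citet{vovk} and \citet{aw}, which we call VAW. \citet{baby} established the rate $T^{1/3}P_T^{2/3}$ for exp-concave losses, and \citet{wang} and \citet{li} improved its dependence on $d$. \citet{koren} asked whether the cost of second-order updates can be avoided for stochastic data. The guarantee of sketched Newton methods \citep{luo} depends on the discarded part of the spectrum and is polynomial in $T$ in the worst case.

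\noindent\textbf{Memory-constrained optimization.}
The work closest to our algorithm is the recursive cutting-plane method of \citet{bzj}. It splits the coordinates into $p$ blocks and solves a feasibility problem with $O(\frac{d^2}{p}\log\frac1\epsilon)$ bits and $(O(\frac dp\log\frac1\epsilon))^p$ queries. We borrow this block recursion. Their method replays queries to a fixed oracle, which an online learner cannot do, and it loses a factor proportional to the block size at each level.

Lower bounds for offline convex optimization begin with \citet{marsden}; see \citet{menart} and \citet{yu} for recent work. For feasibility problems, \citet{blanchard} shows that polynomially many queries in $1/\epsilon$ are needed when the memory is polynomially below $d^2$ for deterministic algorithms, or below $d^{5/4}$ for randomized ones. \citet{ssv} and \citet{openai} give sample lower bounds for regression on independent Gaussian data with at most quadratically many bits. Our lower bounds concern regret, hold for randomized learners, and remain informative up to a constant multiple of $d^2\log T$ bits.

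\section{Recursion via Hidden Random Probes}

We first fix the model and then explain the idea of the algorithm.

\subsection{Preliminaries}\label{sec:prelim}

Norms are Euclidean or operator norms, and $c,C$ denote positive absolute constants.

\begin{assumption}\label{ass}
The losses are $f_t(x)=(\inner{a_t}{x}-y_t)^2$ with $\norm{a_t}\le1$ and $|y_t|\le1$. Unless stated otherwise, comparators lie in the unit ball, on which $f_t$ is $4$-Lipschitz and $\frac18$-exp-concave.
\end{assumption}

\begin{definition}
An \emph{$M$-bit learner} carries a state $\sigma_t\in\{0,1\}^M$ between rounds. The state $\sigma_1$ is fixed, and $\sigma_{t+1}$ is a function of $t$, $\sigma_t$, $(a_t,y_t)$ and a random tape. In the \emph{regression protocol}, the data are fixed in advance. The learner sees $a_t$, predicts $\hat y_t$, and pays $(\hat y_t-y_t)^2$ in place of $f_t(x_t)$ in \eqref{eq:dreg}. In the \emph{OCO protocol}, the learner outputs $x_t$ first, and the adversary chooses $f_t$ after seeing $x_t$.
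\end{definition}

Our lower bounds let the learner reread its tape for free. Our algorithm uses only fresh random bits.

For $Q\succeq0$ write $Q(z)=\norm z_Q^2=z^\top Qz$, and let $\eig_r(Q)$ be the $r$th largest eigenvalue. For a matrix $Z$ and $\nu>0$, define
\[
Q/(Z,\nu)=Q-QZ(Z^\top QZ+\nu I)^{-1}Z^\top Q .
\]
Its quadratic form is $z\mapsto\min_w\{Q(z+Zw)+\nu\norm w^2\}$, the loss left after a ridge regression on $Z$.

\begin{lemma}\label{lem:ridge}
(a) The matrix $Q/(Z,\nu)$ lies between $0$ and $Q$, is increasing in $Q$ and in $\nu$, and is homogeneous of degree one in $(Q,\nu)$.
(b) Adding $bb^\top$ to $Q$ increases it by a matrix of rank at most one.
(c) If $Z^\top QZ\preceq\rho I$, then $Q/(Z,\nu)\succeq\frac{\nu}{\nu+\rho}Q$, and its form at $z$ is at most $Q(z)-\norm{Z^\top Qz}^2/(\nu+\rho)$.
\end{lemma}
\begin{proof}
Part (a) follows from the variational form. For (b), the minimizer $w$ is linear in $z$, and the minimum does not change when $\inner{b}{z+Zw}=0$. So the increment is positive semidefinite and vanishes on a hyperplane. Part (c) follows from the explicit formula.
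\end{proof}

\subsection{Reducing the Memory of a Newton Step}

\textbf{Exact elimination.}
Split the coordinates into $p$ blocks of size $k$. Suppose an inner learner handles the first $i-1$ blocks and is linear in its labels. To add block $i$, one can run it on the true label and on each of the $k$ new features, and then regress the residual of the label on the residuals of the features. The regression needs a $k\times k$ matrix, and all $p$ such matrices take only $d^2/p$ numbers. However, the $k$ extra copies of the inner state form the off-diagonal part of a Cholesky factor. They bring the total back to order $d^2$.

\noindent\textbf{Technical contributions.}
We run the inner learner on only $O(s)$ random combinations of the new features, where $s\ll k$. We call them \emph{probes}. They are redrawn in every \emph{epoch}, and each redraw restarts the inner learner. Three ideas make this work.

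First, epochs must be few, because their numbers multiply across levels. A set of \emph{public} probes regresses away the largest directions of the residual covariance and leaves a flat matrix. An epoch then makes progress in many directions at once, so $\mathrm{poly}(p)\log T$ epochs suffice, whatever $d$ is.

Second, regret tolerates no multiplicative error, so the estimates must be unbiased. They come from a set of \emph{hidden} probes, which never influence when an epoch ends.

Third, the variance of a gradient estimate can be of order $T$ for arbitrary labels. But it is large only when the labels correlate with the hidden probes. In that case a regression on those probes gains at least as much as the variance costs.

\section{Methods}

We present the algorithm first, followed by the two lower bounds.

\subsection{Least Squares with a Fraction of the Memory}

\textbf{Parameters.}
Assume that $T$ is a power of two, by padding. With constants $c_0,C_1,C_2$ fixed in Section~\ref{sec:analysis}, let
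\begin{gather*}
m=p^2,\quad s=\lceil d/p^3\rceil,\quad k=ms,\quad r=\lfloor c_0s\rfloor,\quad \kappa=C_1m,\\
\delta=1/(18p\kappa m^2),\quad \nu_0=\delta/T,\quad\lambda=T^{-2},\quad \xi=T^{-C_2p}.
\end{gather*}
Pad the features with zeros so that $d=pk$. Round the data toward zero to multiples of $T^{-2}$, which changes the regret by $O(1)$. Put $b_t=(a_t,y_t)\in\R^{d+1}$, so that $f_t(u)=\inner{b_t}{e_{d+1}-u}^2$. Let $J_i:\R^k\to\R^{d+1}$ embed block $i$. Let $P_1,\dots,P_m\in\R^{k\times s}$ be the consecutive groups of $s$ columns of $I_k$.

\noindent\textbf{Runs and tracks.}
Level $p$ has one \emph{run}, which covers all rounds. A run of level $i$ is divided into \emph{epochs}, and each of them is a fresh run of level $i-1$. The epochs of level $1$ are called \emph{segments}.

A \emph{track} of level $i$ lives for one run of that level. It has an input $z\in\R^{d+1}$ and a variable $\theta\in\R^k$, initially zero. In each epoch it starts a track of level $i-1$ with input $z-J_i\theta$. A track of level $0$ is just its input. In every segment, a track thus has one descendant of level $0$, which we call its \emph{position} $\bar z$. The \emph{main track} has level $p$ and input $e_{d+1}$.

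\noindent\textbf{Probes.}
Level $i$ keeps a matrix $W\in\R^{k\times k}$, equal to $TI$ at the start of a run. We write $S=(WW^\top)^{-1}$. At the start of an epoch the level draws $\Gamma\in\{\pm1\}^{k\times s}$ and $\alpha,\beta\in[m]$, uniformly and independently. It starts tracks of level $i-1$ whose inputs are the columns of $J_iW\Gamma$, $J_iWP_\alpha$ and $J_iWP_\beta$. Their positions form the matrices $\sqrt s\,Z_i$ (public), $Y_i$ and $Y_i'$ (hidden).

Let $Q_0=\tQ_0=\sum b_tb_t^\top$, summed over the current segment so far. Given numbers $\nu_1,\dots,\nu_p\ge\nu_0$, define
\begin{equation}\label{eq:chains}
Q_i=Q_{i-1}/(Z_i,\nu_i),\qquad Q_i^\circ=\tQ_{i-1}/(Z_i,\nu_i),\qquad \tQ_i=Q_i^\circ/(Y_i,2p\kappa\nu_i).
\end{equation}
These matrices are never formed. The learner stores only the Gram matrix under $Q_0$ of $e_{d+1}$ and the $3sp+1$ positions, which determines every product used below.

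\noindent\textbf{Updates.}
At the end of a segment, level $i$ adds $Y_i^\top Q_iY_i'$ to an accumulator $h$. Each track of level $i$ adds $Y_i^\top Q_i^\circ\bar z$ to its own accumulator $g$. Both are rounded to multiples of $\xi$ and start from zero in each epoch. A \emph{commit} of level $i$ computes
\begin{equation}\label{eq:commit}
\begin{aligned}
X&=(1-\tfrac1T)I+\tfrac{m^2}{4}\bigl(P_\alpha hP_\beta^\top+P_\beta h^\top P_\alpha^\top\bigr),&
S^+&=W^{-\top}XW^{-1},\\
W^{\new}&=(S^++2\lambda I)^{-1/2},&
\theta^+&=\theta+mWX^{-1}P_\alpha g,
\end{aligned}
\end{equation}
and rounds $W^{\new}$ to multiples of $T^{-20}$. The rounded matrix defines $S^{\new}$. Each track of level $i$ then sets $\theta^{\new}=(S^{\new})^{-1}S^+\theta^+$, rounded to multiples of $\xi$.

The \emph{load} of level $i$ is the sum of the values $\nu_i$ that exceed $\nu_0$, over the segments of its current epoch, including the current one. Algorithm~\ref{alg} gives the schedule. The learner gives up and predicts $0$ if $X\notin[\frac12I,2I]$, if $\norm{S^{\new}}>T^6$, or if a stored number exceeds $T^{Cp}$ in magnitude.

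\begin{algorithm}[t]
\caption{Recursive Regression with Hidden Probes}\label{alg}
\begin{algorithmic}[1]
\State Start the main track and a run of each level. Every segment starts with $\nu_1=\dots=\nu_p=\nu_0$.
\For{$t=1,\dots,T$}
\State Form the inner products of $(a_t,0)$ with the main position and with the columns of all $Z_i$ and $Y_i$.
\State Predict by VAW on these features, with regularizer $\nu_0$, restarted in each segment. Clip to $[-1,1]$.
\State Observe $y_t$ and update the Gram matrix.
\While{some $i$ has $\eig_r(Z_i^\top Q_{i-1}Z_i)>\nu_i$}
\State Double $\nu_i$ for the largest such $i$.
\If{the load of level $i$ is at least $\delta$}
\State End the segment and update all accumulators. Commit level $i$.
\State Start a new epoch of level $i$, with fresh runs below it, and leave the while loop.
\EndIf
\EndWhile
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
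Let $T\ge d^2$, and let $p$ be an integer with $2\le p\le\ln T$ and $d\ge Cp^3\ln T$. In the regression protocol, Algorithm~\ref{alg} uses $O(d^2\log T/p)$ bits. For all data satisfying Assumption~\ref{ass} and every $u$ with $\norm u\le2$,
\[
\E\sum_{t=1}^T(\hat y_t-y_t)^2-\sum_{t=1}^Tf_t(u)\le d\,(\ln T)^{Cp}.
\]
\end{theorem}

\noindent\textbf{Remark.}
A constant $p$ gives regret $d\,\mathrm{polylog}\,T$ with an arbitrarily small fraction of the memory of ONS. If $\ln T\le cd^{1/4}$, then $p$ can be of order $\epsilon\log T/\log\log T$. This gives regret $d\,T^{\epsilon}$ with $O(\epsilon^{-1}d^2\log\log T)$ bits, so the number of bits per matrix entry drops exponentially.

\begin{corollary}\label{cor:dyn}
Under the same conditions, a learner with $O(d^2\log^2T/p)$ bits that does not know $P_T$ has expected dynamic regret at most $(\ln T)^{Cp}(d+d^{2/3}T^{1/3}P_T^{2/3})$ against every comparator sequence.
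\end{corollary}

\noindent\textbf{Remark.}
For constant $p$ this is the rate of \citet{wang} for squared losses, up to logarithmic factors. It uses an $O(1/p)$ fraction of the memory of $\log T$ copies of ONS.

\subsection{The Price of the Saving}

Next, we show that the regret must grow quickly with $p$.

\begin{theorem}\label{thm:tree}
Let $L\ge0$ and $K\ge2$ be integers with $(2L+1)K\le d$. Let $N=2^LK$ and $T\ge64N^2$. In the regression protocol, every $M$-bit learner has expected regret at least
\begin{equation}\label{eq:tree}
\frac{3N}{32}\Bigl(\ln\frac{T}{64N^2}-\frac{6M}{K^2}\Bigr)
\end{equation}
on some data satisfying Assumption~\ref{ass}. In particular, let $T\ge d^3$ and $d\ge C\ln T$. If $M\le d^2\ln T/p$ with $C\le p\le\ln^2T$, the regret is at least $d\ln T\cdot e^{c\sqrt p}$. If $M\le cd^2/\ln^2T$, it is at least $c\sqrt T$.
\end{theorem}

\noindent\textbf{Remark.}
Let $R$ be the minimax regret with $d^2\ln T/p$ bits. In their common range, Theorems~\ref{thm:main} and~\ref{thm:tree} give
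\[
c\sqrt p\ \le\ \ln(R/d)\ \le\ Cp\ln\ln T .
\]
Thus regret $d\,\mathrm{polylog}\,T$ permits every constant saving, and no saving beyond $O((\log\log T)^2)$.

\subsection{Exp-Concave Losses with an Adaptive Adversary}

Finally, we turn to the protocol in which ONS and the reduction of \citet{wang} are stated.

\begin{theorem}\label{thm:oco}
Let $d\ge C$ and $M\ge d\log_2T$. In the OCO protocol, for every $M$-bit learner there is an adversary satisfying Assumption~\ref{ass} such that
\[
\E\max_{\norm u\le1}\sum_{t=1}^T\bigl[f_t(x_t)-f_t(u)\bigr]\ge c\,(dT)^{1/3}\,2^{-CM/d^2}-Cd .
\]
Consequently, if $T\ge d^3$, then $\Theta(d^2\log T)$ bits are necessary and sufficient for regret $d\,T^{1/10}$, and also for regret $O(d\log T)$.
\end{theorem}

\noindent\textbf{Remark.}
The main term is the optimal dynamic rate $d^{1/3}T^{1/3}P_T^{2/3}$ of \citet{li} at $P_T=2^{-O(M/d^2)}$. Limited memory therefore hurts at least as much as a drifting comparator. Every algorithm with the guarantee of \citet{wang} needs $\Omega(d^2\log T)$ bits in this protocol, as the case $P_T=0$ shows.

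\section{Theoretical Analysis}\label{sec:analysis}

This section proves Theorem~\ref{thm:main}. The other proofs are in the appendix. The hypotheses make $T$ larger than any fixed constant. We first allow stored numbers of any magnitude and treat overflow in Lemma~\ref{lem:fail}.

\subsection{Flat Segments and Unbiasedness}

A track that is not a probe has no effect on the schedule or on other tracks, so we may imagine additional tracks. In each epoch of level $i$, imagine the $k$ tracks of level $i-1$ whose inputs are the columns of $J_iW$. Let $E_i$ be the matrix of their positions, so that $Y_i=E_iP_\alpha$ and $Y_i'=E_iP_\beta$. A segment is \emph{flat} if, at its end and for every $i$,
\begin{equation}\label{eq:flat}
\norm{E_i^\top Q_iE_i}\le\kappa\nu_i,\qquad\text{and}\qquad \tr(E_i^\top Q_iE_i)\ge s\nu_i/\kappa\quad\text{if }\nu_i>\nu_0 .
\end{equation}
We analyze a stopped process. At the first segment that is not flat, we replace $Q_0$ by $0$ and every $\nu_i$ by $\nu_0$, and stop after that segment. We also stop after the first commit with $\norm{S^{\new}}>T^6$. Either event is a \emph{failure}. An epoch that ends without a commit receives a fictitious one. All segments of the stopped process are flat.

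By \eqref{eq:flat}, Lemma~\ref{lem:ridge} and induction, $\tQ_i\succeq(\frac{2p}{2p+1})^iQ_i$. Hence
\begin{equation}\label{eq:sandwich}
\tfrac12Q_i\preceq\tQ_i\preceq Q_i^\circ\preceq Q_i,\qquad
\tQ_i(z)\le Q_i^\circ(z)-\frac{\norm{Y_i^\top Q_i^\circ z}^2}{3p\kappa\nu_i}.
\end{equation}
Fix an epoch of level $i$, and let sums run over its segments. A doubling raises the load by less than $\delta$, and $T\nu_0=\delta$. So $\sum\nu_i\le3\delta$. Put $\Pi_\alpha=P_\alpha P_\alpha^\top$ and
\[
H=\sum E_i^\top Q_iE_i,\qquad \widehat H=\tfrac{m^2}{2}(\Pi_\alpha H\Pi_\beta+\Pi_\beta H\Pi_\alpha).
\]
Then $\norm H\le3\kappa\delta=1/(6pm^2)$ and $\norm{\widehat H}\le1/(6p)$. The rounding errors in \eqref{eq:commit} are small, so
\begin{equation}\label{eq:X}
\bigl\|X-(1-\tfrac1T)I-\tfrac12\widehat H\bigr\|\le\tfrac1{2T},\qquad
\tfrac12I\preceq X\preceq2I,\qquad
\lambda I\preceq\Delta:=S^{\new}-S^+\preceq3\lambda I .
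\end{equation}
In particular $\lambda I\preceq S\preceq3T^6I$ throughout.

\begin{lemma}\label{lem:hidden}
Condition on everything drawn before an epoch of level $i$. Its indices $(\alpha,\beta)$ are independent of its segments, of the matrices $Q_i,Q_i^\circ,E_i$ in these segments, and of the positions of all tracks of level $i$, taken jointly.
\end{lemma}
\begin{proof}
The indices enter only the predictions, the matrices $\tQ_j$ for $j\ge i$ and $Q_j^\circ$ for $j>i$, and the accumulators of levels $j\ge i$. The data do not depend on the predictions. The schedule and \eqref{eq:flat} use only the matrices $Q_j$. An accumulator of a level $j\ge i$ is first read when that level commits, and the epoch is over by then.
\end{proof}

\subsection{The Potential Inequality}

A \emph{combination of weight $\Lambda$} is a linear combination of tracks of one run, whose coefficients are fixed before the run and have absolute sum at most $\Lambda$. Its input, variable and position are the corresponding combinations. The updates are linear apart from rounding. A combination therefore obeys \eqref{eq:commit} with the unrounded $g$, up to an error of norm at most $T^{C}\Lambda\xi$ in $\theta^{\new}$.

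Let $\rho_i=(3T)^iT^{C_3}\xi^2$, where $C_3$ is the absolute constant in \eqref{eq:step2} below. We choose the integer $C_2$ so that $\rho_p\le T^{-6p-20}$.

\begin{lemma}\label{lem:pot}
Condition on everything drawn before a run of level $i$. Take a combination of weight $\Lambda$ with input $z$, and a vector $u$ supported on the first $i$ blocks. Put $u_i=J_i^\top u$. Let sums run over the segments of the first $n$ epochs, or of all epochs if there are fewer. Let $(\theta,S)$ be the values after the last of them. Then
\[
\E\Bigl[\sum\tQ_i(\bar z)+\norm{u_i-\theta}_S^2\Bigr]\le\E\sum\Bigl[Q_0(z-u)+7i\lambda\norm u^2\Bigr]+\rho_i\Lambda^2 .
\]
For $i=0$ the run is one segment, and the term with $\theta$ is absent.
\end{lemma}
\begin{proof}
The case $i=0$ is immediate. For $i\ge1$, fix an epoch, condition on its past, and sum over its segments. Let $v=W^{-1}(u_i-\theta)$, so that $\norm v^2=\norm{u_i-\theta}_S^2$. Let $G=\sum E_i^\top Q_i^\circ\bar z$ and $\widehat G=m\Pi_\alpha G$.

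We expand the square and use $Q_i^\circ\preceq\tQ_{i-1}$ and $Q_i^\circ\succeq\frac12Q_i$. This gives
\[
\sum Q_i^\circ(\bar z)\le\sum\tQ_{i-1}(\bar z-E_iv)+2v^\top G-\tfrac12v^\top Hv .
\]
By \eqref{eq:sandwich} and Cauchy--Schwarz, replacing $Q_i^\circ$ by $\tQ_i$ on the left gains at least $\norm{\Pi_\alpha G}^2/(9p\kappa\delta)=2\norm{\widehat G}^2$. Thus
\begin{equation}\label{eq:step1}
\sum\tQ_i(\bar z)\le\sum\tQ_{i-1}(\bar z-E_iv)+2v^\top G-\tfrac12v^\top Hv-2\norm{\widehat G}^2 .
\end{equation}

The rounding error can be written as $S^{\new}\theta^{\new}=S^+\theta^++\Delta e$, where $\norm e\le T^C\Lambda\xi$ by \eqref{eq:X}. So $\theta^{\new}$ minimizes the nonnegative quadratic $w\mapsto\norm{w-\theta^+}_{S^+}^2+\norm{w-e}_\Delta^2$, whose matrix is $S^{\new}$. Evaluating it at $u_i$ yields
\begin{equation}\label{eq:step2}
\begin{aligned}
\norm{u_i-\theta^{\new}}^2_{S^{\new}}
&\le v^\top Xv-2v^\top\widehat G+\widehat G^\top X^{-1}\widehat G+\norm{u_i-e}_\Delta^2\\
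&\le(1-\tfrac1{2T})\norm v^2+\tfrac12v^\top\widehat Hv-2v^\top\widehat G+2\norm{\widehat G}^2+6\lambda\norm u^2+T^{C_3}\Lambda^2\xi^2 .
\end{aligned}
\end{equation}
Lemma~\ref{lem:hidden} gives $\E\widehat G=\E G$ and $\E\widehat H=\E H$. When \eqref{eq:step1} and \eqref{eq:step2} are added, all terms involving these four quantities cancel in expectation.

The vector $\bar z-E_iv$ is the position of a combination of level $i-1$. It has input $z-J_iu_i$ and weight $\Lambda+\sqrt k\norm v$. The induction hypothesis, applied with $u-J_iu_i$, gives
\[
\E\sum\tQ_{i-1}(\bar z-E_iv)\le\E\sum\bigl[Q_0(z-u)+7(i-1)\lambda\norm u^2\bigr]+2\rho_{i-1}\Lambda^2+2k\rho_{i-1}\norm v^2 .
\]
The last term is at most $\norm v^2/(2T)$. Now sum over the epochs. There are at most $T$ of them, and each contains a segment. The potential telescopes from its initial value $\lambda\norm{u_i}^2$, and $T(2\rho_{i-1}+T^{C_3}\xi^2)\le\rho_i$.
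\end{proof}

\subsection{Failure Is Unlikely}

\begin{lemma}\label{lem:fail}
For suitable $c_0$ and $C_1$, the probability of a failure or an overflow is $O(1/T)$.
\end{lemma}
\begin{proof}
\emph{Positions.} Lemma~\ref{lem:pot} with $u=0$ gives $\lambda\E\norm\theta^2\le2T\norm z^2+\rho_p\Lambda^2$ after each commit. So the inputs passed to the next level have total expected squared norm at most $T^5(\norm z^2+\rho_p\Lambda^2)$. Iterating over the levels,
\begin{equation}\label{eq:size}
\E\sum\norm{\bar z}^2\le T^{6p}(\norm z^2+\rho_p\Lambda^2).
\end{equation}
The main track, the public probes and the columns of all $E_i$ comprise at most $T^3$ tracks, with inputs of norm at most $T^2$. By Markov's inequality, with probability $1-1/T$ all positions have norm $T^{O(p)}$. This bounds all stored numbers.

Let $D_i=Z_i-E_i\Gamma/\sqrt s$. Each column of $D_i$ is the position of a combination with input zero and weight $k+1$. By \eqref{eq:size} and $\nu_0\ge T^{-2}$, with probability $1-1/T$ we have $\norm{D_i}^2\le\nu_0/(32T)$ for all levels and segments. This includes a failing segment, whose positions are fixed before it starts.

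\emph{The matrices $S$.} By \eqref{eq:X}, an epoch raises $\tr S$ in expectation by at most $3k\lambda+\frac12\E\tr(W^{-\top}HW^{-1})$. Column $l$ of $E_iW^{-1}$ is the position of a combination with input $J_ie_l$ and weight at most $T^4$. We apply Lemma~\ref{lem:pot} to it with $u=0$, and use $Q_i\preceq2\tQ_{i-1}$ and $\sum_l\inner{b_t}{J_ie_l}^2\le1$. This shows that $\E\tr S\le2T$ after any fixed number of epochs of a run. By Markov's inequality and a union bound, some $\norm{S^{\new}}$ exceeds $T^6$ with probability at most $1/T$.

\emph{Flatness.} We claim that at all times and for every $i$,
\begin{equation}\label{eq:inv}
\eig_{r+1}(Z_i^\top Q_{i-1}Z_i)\le2\nu_i,\qquad\text{and}\qquad\eig_r(Z_i^\top Q_{i-1}Z_i)\ge\nu_i/2\quad\text{if }\nu_i>\nu_0 .
\end{equation}
The second bound holds when $\nu_i$ is doubled, and the matrix only grows within a segment. For the first, we have $\eig_r\le\nu_i$ before each round. By Lemma~\ref{lem:ridge}(b) and interlacing, $\eig_{r+1}\le\nu_i$ after the new data point. The matrix then changes only when a lower level doubles. Just before that, $\eig_r\le\nu_i$ holds, since the largest violating level is doubled first. The doubling multiplies the matrix by at most $2$, by Lemma~\ref{lem:ridge}(a). This proves \eqref{eq:inv}.

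Fix an epoch of level $i$, and let the lower levels run on without interruption. They evolve independently of $\Gamma$ and pass through at most $T^3$ states, counting rounds and doublings. In each state let $A=Q_{i-1}^{1/2}E_i$, and let $U$ hold the top $r+1$ right singular vectors of $A$. Put $\bar\Gamma=\Gamma/\sqrt s$.

An $n_1\times n_2$ matrix with independent, centered, isotropic, $O(1)$-sub-Gaussian rows has all $n_2$ singular values within $C(\sqrt{n_2}+x)$ of $\sqrt{n_1}$, with probability $1-2e^{-x^2}$ \citep[Theorem~4.6.1]{vershynin}. Take $c_0$ small, and recall that $s\ge C\ln T$. Then with probability $1-1/T$, in all states of all epochs,
\[
\sigma_{r+1}(U^\top\bar\Gamma)\ge\tfrac12,\qquad\norm{\bar\Gamma}\le C\sqrt m .
\]
We now argue as for the randomized range finder \citep{hmt}. Write $\nu=\nu_i$ and $F=Q_{i-1}^{1/2}Z_i$. Since $\norm{Q_0}\le2T$, the bound on $D_i$ gives $\norm{F-A\bar\Gamma}\le\sqrt\nu/4$. With \eqref{eq:inv}, we get $\sigma_{r+1}(A)\le2\sigma_{r+1}(A\bar\Gamma)\le4\sqrt\nu$.

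For a unit vector $x$, choose $w$ with $\norm w\le2$ and $U^\top(x+\bar\Gamma w)=0$. Then $\norm{Ax+Fw}\le4\sqrt\nu(1+2C\sqrt m)+\sqrt\nu/2$. Hence $Q_i(E_ix)\le\norm{Ax+Fw}^2+4\nu\le\kappa\nu$ when $C_1$ is large.

If $\nu>\nu_0$, then $Z_i^\top Q_iZ_i=\nu F^\top F(F^\top F+\nu I)^{-1}$ has $r$ eigenvalues of at least $\nu/3$. So $\sigma_r(Q_i^{1/2}E_i)\ge(\sqrt{\nu/3}-\sqrt\nu/4)/(C\sqrt m)$. For large $C_1$ this gives the trace bound in \eqref{eq:flat}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Number of segments.} By \eqref{eq:X}, an epoch increases $\ln\det S$ by at least
\[
\ln\det X\ge\tfrac12\tr\widehat H-\tfrac14\norm{\widehat H}_F^2-O(k/T).
\]
The average of $\norm{\widehat H}_F^2$ over $(\alpha,\beta)$ is at most $m^2\norm H_F^2\le\tr H$. The expected increase is therefore at least $\frac14\E\tr H-O(k/T)$. Since $\lambda I\preceq S\preceq3T^6I$, the expected sum of $\tr H$ over a run is $O(k\log T)$.

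Every epoch of a run except the last has load at least $\delta$, and so has $\tr H\ge s\delta/\kappa$ by \eqref{eq:flat}. Given its past, a run thus has $O(m\kappa\delta^{-1}\log T)=O(p^{11}\log T)$ epochs in expectation. Multiplying over the levels, the expected number of segments is at most $(Cp^{11}\ln T)^p=(\ln T)^{O(p)}$.

\emph{Regret.} On $n$ features of norm at most $\Phi$ and labels in $[-1,1]$, VAW with regularizer $\nu_0$ exceeds the loss of any coefficient vector $w$ by at most $\nu_0\norm w^2+n\ln(1+T\Phi^2/\nu_0)$ \citep{vovk,aw}. Here $n\le2sp+1$ and $\Phi=T^{O(p)}$.

By \eqref{eq:chains}, the value $\tQ_p(\bar z)$ for the main track is a regularized loss of such a coefficient vector. Its coefficient on the main position is $-1$, and its other coefficients carry penalties of at least $\nu_0$. So, without failure or overflow, the learner loses at most $\tQ_p(\bar z)+O(d\log T)$ in each segment. Lemma~\ref{lem:pot} with $z=e_{d+1}$ gives $\E\sum\tQ_p(\bar z)\le\sum_tf_t(u)+O(1)$. By Lemma~\ref{lem:fail}, failures and overflows add $4T\cdot O(1/T)$. This proves the regret bound.

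\emph{Memory.} The matrices $W$ have $pk^2=O(d^2/p)$ entries of $O(\log T)$ bits each. Each of the $3sp+1$ stored tracks, together with its descendants, holds $O(d)$ numbers. Including the Gram matrix and the accumulators, this makes $O(spd)=O(d^2/p^2)$ numbers of $O(p\log T)$ bits each. The Gram matrix is stored exactly, because the data and the positions lie on a grid. The total is $O(d^2\log T/p)$ bits. \qed

\section{Conclusion}

We have shown that online least squares admits polylogarithmic regret on all bounded data with an arbitrarily small fraction of the memory of ONS. The regret must then grow exponentially in a power of the saving. In the OCO protocol with an adaptive adversary, the memory of ONS is optimal up to a constant factor. Two gaps remain open. In the regression protocol, $\ln(R/d)$ lies between order $\sqrt p$ and order $p\log\log T$. In the OCO protocol with $o(d^2\log T)$ bits, the exponent of $T$ lies between $1/3$ and $1/2$.

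\section*{AI Use Statement}
This paper was written by an AI system. Its proofs have not been machine-checked.

\appendix
\section{Proofs}

We prove Corollary~\ref{cor:dyn} and Theorems~\ref{thm:tree} and~\ref{thm:oco}. Notation is local to each subsection.

\subsection{Proof of Corollary~\ref{cor:dyn}}

For $j=0,\dots,\log_2T$, run a copy of Algorithm~\ref{alg} that restarts every $2^j$ rounds. Aggregate the predictions by fixed share with rate $1/T$ \citep{hw}. Since the loss is exp-concave on $[-1,1]$, this costs $O(\log T)$ per change of copy. The weights are at least $T^{-2}$, so $O(\log T)$ bits per weight suffice. Every interval is a union of $O(\log T)$ dyadic intervals. Thus the expected regret against any sequence in the ball of radius $2$ with $J$ switches is at most $(J+1)R$, where $R=d(\ln T)^{O(p)}$.

By Lemma~1 of \citet{wang}, for $0<\varepsilon\le1$ there is a random sequence $V_{1:T}$ in that ball with $\E V_t=u_t$, with $\E\norm{V_t-u_t}^2\le\varepsilon^2$, and with at most $P_T/\varepsilon$ switches in expectation. Then $\E f_t(V_t)\le f_t(u_t)+\varepsilon^2$, so the dynamic regret is at most $R(1+P_T/\varepsilon)+T\varepsilon^2$. Take $\varepsilon=(RP_T/T)^{1/3}$, or let $\varepsilon\to0$ if $P_T=0$. If this value exceeds $1$, use the trivial bound $4T$. \qed

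\subsection{Proof of Theorem~\ref{thm:tree}}

We use a functional form of the Busemann--Straus--Grinberg inequality \citep[Eq.~(3.19)]{rubin}. Let $B$ be a uniformly random $K$-dimensional subspace of $\R^{2K}$, and let $\omega$ be uniform on the unit sphere of $\R^{2K}$. For $\varphi\ge0$, let $F\varphi(B)$ be the mean of $\varphi$ over the unit sphere of $B$. Then
\begin{equation}\label{eq:bsg}
\E\,[F\varphi(B)^{2K}]\le\bigl(\E\,\varphi(\omega)^2\bigr)^K .
\end{equation}

\begin{lemma}\label{lem:bsg}
Let $B$ be as above, and let $\omega$ be uniform on the unit sphere of $B$. For any jointly distributed finite-valued $\sigma$, we have $I(\sigma;\omega)\le2I(\sigma;\omega\mid B)+I(\sigma;B)/K$.
\end{lemma}
\begin{proof}
Given $\sigma$, let $\varphi^2$ be the density of $\omega$ relative to the uniform law. Then the right side of \eqref{eq:bsg} equals $1$. Two applications of the Donsker--Varadhan inequality give
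\[
\E[\ln\varphi(\omega)\mid B,\sigma]\le\KL(P_{\omega|B,\sigma}\|P_{\omega|B})+\ln F\varphi(B),\qquad
2K\,\E[\ln F\varphi(B)\mid\sigma]\le\KL(P_{B|\sigma}\|P_B).
\]
Take expectations and note that $\E\ln\varphi(\omega)=\frac12I(\sigma;\omega)$.
\end{proof}

\noindent\textbf{The data.}
The construction reuses subspaces along a binary tree, much as \citet{inw} reuse random seeds. A hierarchy of hidden subspaces also appears in \citet{blanchard}.

Draw uniformly random, mutually orthogonal $K$-dimensional subspaces $B_{\rm root}$ and $V_{\ell,0},V_{\ell,1}$ for $\ell\in[L]$. Draw $u=u_{\rm root}$ uniformly from the sphere of radius $\frac12$ in $B_{\rm root}$. Take a complete binary tree of height $L$, and give the nodes of each height alternating types $0,1,0,\dots$ from left to right.

For a node $v$ of height $\ell\ge1$ and type $j$, put $H_v=B_v\oplus V_{\ell,j}$. Split $H_v$ into orthogonal $K$-dimensional subspaces $B_{v0}$ and $B_{v1}$ for its two children. The split is uniform subject to the projections $u_{v0},u_{v1}$ of $u_v$ having equal norms. By induction from the root, $u_v$ is the projection of $u$ onto $B_v$, and $\norm{u_v}^2=2^{\ell-L}/4$. The same induction shows that consecutive nodes of one height have orthogonal spaces $B$, and hence orthogonal spaces $H$.

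The leaves are presented from left to right. At a leaf $x$, draw a uniformly random orthonormal basis of $B_x$. Present each basis vector $r=\lfloor T/N\rfloor$ times, with independent labels in $\{\pm1\}$ of mean $\inner{a_t}{u}$. Pad the remaining rounds with zeros. The whole construction is rotation invariant. We fix the tape of the learner, and let $\sigma_v$ be its state when node $v$ begins.

\noindent\textbf{One level.}
Let $\cV_\ell$ list the spaces $V_{h,0},V_{h,1}$ with $h\le\ell$. For $v$ of height $\ell$ and type $j$, define
\[
\cC_v=(H_v,\cV_{\ell-1},V_{\ell,1-j}),\qquad J_v=I(\sigma_v;u_v\mid B_v,\cV_\ell),\qquad I_v=I(\sigma_v;B_v\mid\cC_v).
\]
For a leaf only $J_v$ is defined. Rotations of $H_v$ fix $\cC_v$. So, given $\cC_v$, the pair $(B_v,u_v/\norm{u_v})$ is distributed as in Lemma~\ref{lem:bsg}. This gives
\[
I(\sigma_v;u_v\mid\cC_v)\le2J_v+I_v/K .
\]
We will use twice that $I(\sigma;X\mid Y)\le I(\sigma;X\mid Y,Z)$ when $X$ and $Z$ are independent given $Y$. Given $(\cC_v,B_{v0})$, the vectors $u_{v0}$ and $u_{v1}$ are independent and uniform on their spheres. Moreover $\sigma_{v0}=\sigma_v$, and $\sigma_{v1}$ is generated from $(\sigma_v,B_{v0},u_{v0},\cV_{\ell-1})$ and fresh randomness. Therefore
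\begin{align*}
J_{v0}+J_{v1}&\le I(\sigma_v;u_{v0}\mid\cC_v,B_{v0})+I(\sigma_v;u_{v1}\mid\cC_v,B_{v0},u_{v0})\\
&\le I(\sigma_v;u_v,B_{v0}\mid\cC_v)=I(\sigma_v;u_v\mid\cC_v).
\end{align*}
The equality holds because the split is independent of $\sigma_v$ given $(u_v,\cC_v)$. Let $\bar J_\ell$ and $\bar I_\ell$ denote averages over the nodes of height $\ell$. We have shown that $\bar J_{\ell-1}\le\bar J_\ell+\bar I_\ell/(2K)$, and $\bar J_L=0$.

\noindent\textbf{All levels share one memory.}
Fix a leaf $x$. Let $w_\ell$ be its ancestor of height $\ell$, and let $v_\ell$ be the next node of that height. Call $\ell\ge1$ \emph{active} if $v_\ell$ exists and $x$ lies in the subtree of the left child of $w_\ell$. Let $\cG_\ell$ consist of $\cC_{v_\ell}$ and all subspaces, vectors and data in the subtree of $w_\ell$.

Rotations of $H_{v_\ell}$ fix $\cG_\ell$, because $H_{w_\ell}\perp H_{v_\ell}$. So $B_{v_\ell}$ is independent of $\cG_\ell$ given $\cC_{v_\ell}$. Also, $\sigma_{v_\ell}$ is a function of $\sigma_x$ and $\cG_\ell$. Hence
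\[
I_{v_\ell}\le I(\sigma_{v_\ell};B_{v_\ell}\mid\cG_\ell)\le I(\sigma_x;B_{v_\ell}\mid\cG_\ell).
\]
If $h<\ell$ are both active, then $w_h$ and $v_h$ lie under $w_\ell$, so $\cG_\ell$ determines $(\cG_h,B_{v_h})$. By the chain rule, the sum of $I_{v_\ell}$ over active $\ell$ is at most the entropy of $\sigma_x$, which is at most $M\ln2$.

Now average over $x$. The first node of each height has $I_v=0$. Every other node of height $\ell$ is counted with probability $2^{\ell-L}/2$. Thus $\sum_\ell\bar I_\ell\le2M\ln2$, and so $\bar J_0\le M\ln2/K$.

\noindent\textbf{Regret at a leaf.}
The expected regret against $u$ is $\E\sum_t(\hat y_t-\inner{a_t}{u})^2$. Clipping $\hat y_t$ to $[-\frac12,\frac12]$ can only reduce it. For two laws on $\{\pm1\}$ with means in that interval, the KL divergence is at most $\frac43$ times the squared difference of the means.

At a leaf $x$, let $A$ be the basis, $Y$ the labels, and $\theta$ the coordinates of $u_x$ in $A$. The predictions define a law for $Y$ given $(\sigma_x,A)$. So the leaf contributes at least
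\[
\tfrac34I(\theta;Y\mid\sigma_x,A)\ge\tfrac34\bigl(I(\theta;Y)-J_x\bigr).
\]
The vector $\theta$ is uniform on a sphere of squared radius $2^{-L}/4$. With probability at least $\frac12$, the vector of empirical means lies within $\sqrt{2K/r}=\varepsilon\norm\theta$ of $\theta$, where $\varepsilon^2=8N/r\le16N^2/T<1$. Any ball of that radius covers at most a fraction $\frac12\varepsilon^{K-1}$ of the sphere. Fano's inequality then gives
\[
I(\theta;Y)\ge\frac{K-1}{2}\ln\frac1\varepsilon-\frac{\ln2}2\ge\frac K8\ln\frac{T}{64N^2}.
\]
Summing over the $2^L$ leaves proves \eqref{eq:tree} on average, and hence for some fixed data.

For the first consequence, take $L=\lfloor c'\sqrt p\rfloor$ with $c'$ small and $K=\lfloor d/(2L+1)\rfloor$. Then $\ln(T/64N^2)\ge\frac14\ln T$, $6M/K^2\le\frac18\ln T$, and $N\ge2^Ld/(6L)$. For the second, take $K=\lfloor d/(1+\log_2T)\rfloor$ and the largest $L$ with $64e^2N^2\le T$. Then $N\ge\sqrt T/(16e)$ and $6M/K^2\le1$. \qed

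\subsection{Proof of Theorem~\ref{thm:oco}}

We combine a hidden linear constraint, as in \citet{marsden}, with an adversary that pushes orthogonally to a slowly moving learner, as in \citet{chen}.

Let $n=\lfloor d/2\rfloor$ and $h=\lfloor n/8\rfloor$. Write $x=(x',x'')\in\R^n\times\R^n$, ignoring a leftover coordinate. Set
\[
\gamma=\tfrac13\,2^{-400M/d^2},\quad \ell=\Bigl\lfloor\Bigl(\frac{\gamma\sqrt T}{5h}\Bigr)^{2/3}\Bigr\rfloor,\quad B=\frac T\ell,\quad \mu=\frac{h}{9\sqrt B},\quad\eta=\frac1{400\sqrt B}.
\]
If $\ell<2$, the claimed bound is negative and $a_t=0$ suffices. Otherwise $\gamma\sqrt B\ge5h\ell$, so $\mu\le1$ and $B\ge h$. We show that the expected regret is at least $h\ell/300$.

\noindent\textbf{The adversary.}
Draw $A\in\R^{n\times n}$ with independent $\mathcal N(0,1/n)$ entries. If $\norm A>3$, which has probability at most $e^{-n/2}$, use $a_t=0$. Always take $y_t=-1$, so that
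\[
f_t(x_t)-f_t(u)\ge2\inner{a_t}{x_t}-2\inner{a_t}{u}-\inner{a_t}{u}^2 .
\]
The adversary works in phases. A phase starts with the subspace $U=\{0\}$ and with no current direction. Each round is of one of two kinds.

\begin{itemize}
\item \emph{Test.} If $\norm{x_t''-Ax_t'}>\gamma\eta$, let $\zeta$ be the unit vector along $x_t''-Ax_t'$ and use $a_t=(-A^\top\zeta,\zeta)/4$. Add $x_t'$ to $U$ and discard the current direction.
\item \emph{Push.} Otherwise, first check whether $x_t'$ is at distance more than $\eta$ from $U$. If so, add it to $U$ and discard the current direction (an \emph{expansion}). If there is no current direction, choose by a fixed rule a unit vector $g$ orthogonal to $U$ and to all earlier directions of the phase. Choose its sign so that $\inner gG\ge0$, where $G$ is the sum of the directions over all past pushes. Use $a_t=(\mu g,0)$. Discard $g$ after $\ell$ uses (a \emph{timeout}).
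\end{itemize}

A phase ends after $2h$ tests, expansions and timeouts in total. Since $4h<n$, a direction always exists. In a test we have $2\inner{a_t}{x_t}\ge\gamma\eta/2$. The pushes together contribute at least $-2\mu\eta T=-h\ell/1800$ to $\sum_t2\inner{a_t}{x_t}$. So the regret against $u=0$ is always at least $-h\ell/1800$.

\noindent\textbf{With probability at least $7/8$, every phase has fewer than $h$ expansions.}
Fix the tape of the learner. A \emph{pattern} consists of the starting round of a phase, the state at that round, the set of test rounds, and the signs of the directions. There are at most $T\,2^M(T+1)^{2h}2^{2h+1}\le2^{3M}$ patterns.

For a fixed pattern, simulate the phase with tests exactly at the prescribed rounds. The simulation accesses $A$ only through adaptive queries. It asks for $Ax_t'$ at tests and expansions, and for $A^\top\zeta$ at tests. Given the answers so far, the block of $A$ from $U^\perp$ to the orthogonal complement of the previous vectors $\zeta$ still has independent $\mathcal N(0,1/n)$ entries. That complement has dimension $D\ge n/2$.

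At an expansion, the projection of $Ax_t'$ onto the complement is therefore Gaussian with covariance at least $(\eta^2/n)I$. Bounding its density, the conditional probability of $\norm{x_t''-Ax_t'}\le\gamma\eta$ is at most $(en/D)^{D/2}\gamma^D\le(3\gamma)^{n/2}$. In the real game this inequality holds at every expansion. A union bound shows that some phase has $h$ expansions with probability at most $2^{3M}(3\gamma)^{hn/2}\le2^{-M}\le\frac18$, where we used $hn/2\ge d^2/100$.

\noindent\textbf{Regret.}
Suppose that $\norm A\le3$ and that every phase has fewer than $h$ expansions. This has probability at least $\frac34$. If there are more than $B$ tests, the regret against $u=0$ is at least $\gamma\sqrt B/800-h\ell/1800\ge h\ell/180$.

Otherwise there are at most $2B$ tests and timeouts. Hence there are at most $3B/h$ phases and at most $9B$ directions. The directions of one phase are orthonormal, so the sum of $gg^\top$ over all pushes is at most $(3T/h)I$. A direction that is used $j$ times increases $\norm G^2$ by at least $j^2$. There are at least $T/2$ pushes, so Cauchy--Schwarz gives $\norm G\ge T/(6\sqrt B)$.

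Take $u=(w,Aw)$ with $w=-G/(4\norm G)$. Then $\norm u\le1$, and $\inner{a_t}{u}=0$ in every test. The regret against $u$ is at least
\[
\frac{\mu\norm G}{2}-\frac{3\mu^2T}{16h}-\frac{h\ell}{1800}\ge h\ell\Bigl(\frac1{108}-\frac1{432}-\frac1{1800}\Bigr)\ge\frac{h\ell}{180}.
\]
The expected regret is thus at least $h\ell/300\ge c\,\gamma^{2/3}(dT)^{1/3}$, which proves the lower bound.

If $T\ge d^3$ and the regret is $O(d\,T^{1/10})$, the bound gives $2^{CM/d^2}\ge cT^{1/90}$, so $M=\Omega(d^2\log T)$. Conversely, run ONS with each gradient and each iterate rounded to accuracy $T^{-2}$. Its matrix is then stored exactly in $O(d^2\log T)$ bits and has norm $O(T)$. Each one-step inequality in the analysis of \citet{hak} changes by $O(1/T)$, so the regret remains $O(d\log T)$. \qed

\end{document}
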